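# A Short Proof of the Convergence of Discrete Flow Matching Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Su et al. (2025), which bounds the total variation error of a Discrete Flow Matching (DFM) Transformer trained on $n$ samples. The training loss is the population loss of the empirical distribution, so no generalization bound is needed. An explicit Transformer stores the velocity as a table, so no universal approximation theorem is needed. The loss, the architecture and the weight constraints are those of the original theorem. The resulting bound is stronger, assumes nothing about the data distribution, and accounts for the clipped time interval.

**Keywords:** Discrete Flow Matching, Transformer, Empirical Distribution, Total Variation

## 1 Introduction

We reprove the end-to-end guarantee for DFM Transformers by elementary means. DFM (Campbell et al., 2024; Gat et al., 2024) generates a sequence of $d$ tokens from a vocabulary of size $M$ by running a Markov chain with learned jump rates. Su et al. (2025, Theorem 5.2) learn these rates by least squares over Transformers of feature dimension $d_0>25$. For the data law $P$ and the generated law $\widehat P$, their theorem reads

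$$
\mathbb E\,\mathrm{TV}(P,\widehat P)\lesssim M^{7d_0}\Big(\frac{\log n}{n}\Big)^{\frac1{9Md_0}}. \tag{1.1}
$$

Their proof extends the velocity smoothly to Euclidean space and applies an $L^2$ universal approximation theorem. It then returns to pointwise errors through Lipschitz estimates, and bounds the generalization error by covering numbers and Bernstein's inequality. All of these steps can be dropped.

**Contributions.** The new proof has three parts.

- **An Error Bound for Every Target.** Differentiating one expectation bounds the sampling error by the velocity risk, for an arbitrary target law (Theorem 3.1).
- **Approximation by a Table.** A Transformer with one averaging attention head exactly represents every bounded velocity that is piecewise linear on a time grid (Lemma 4.1). Such velocities nearly minimize the loss of every target (Theorem 4.1).
- **Estimation without Covering Numbers.** We apply both results with the empirical distribution as the target (Theorem 5.2). Arithmetic then gives (1.1), with $M^{13}$ in place of $M^{7d_0}$ (Corollary 5.1).

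The only outside result used is the backward equation of a finite Markov chain.

**Organization.** Section 2 fixes the setting, Sections 3–5 state the results, and Section 6 compares the two proofs. Appendix A credits earlier ideas, and Appendices B–E contain the proofs.

**Notation.** We write $[M]=\{1,\dots,M\}$, $e_a$ for a standard basis vector, and $v[a]$ for an entry of $v$. The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_F$ is Frobenius.

## 2 Preliminaries

**Mixture Paths.** Let $\mathcal S=[M]^d$. Fix a source law $p_0$ on $\mathcal S$ and a strictly increasing schedule $\kappa\in C^2[0,1]$ with $\kappa_0=0$ and $\kappa_1=1$. Training uses a window $[t_0,T]\subset[0,1)$. Put $\lambda_t=\dot\kappa_t/(1-\kappa_t)$ and

$$
\bar\lambda=\max_{[t_0,T]}\lambda_t,\qquad \Lambda=\max\Big\{1,\ \bar\lambda,\ \max_{[t_0,T]}|\dot\lambda_t|^{1/2}\Big\}.
$$

Su et al. assume $\Lambda=O(1)$.

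Let $Q$ be any target law on $\mathcal S$. Draw $X_0\sim p_0$, $X_1\sim Q$ and uniform variables $U_1,\dots,U_d\in(0,1)$, all independent. Set $X_t^i=X_1^i$ if $U_i\le\kappa_t$, and $X_t^i=X_0^i$ otherwise. Write $Q_t$ for the law of $X_t$, so that $Q_0=p_0$ and $Q_1=Q$. Then

$$
\Pr(X_s\ne X_t)\le d\,|\kappa_s-\kappa_t|,\qquad \mathrm{TV}(Q_t,Q'_t)\le \mathrm{TV}(Q,Q'). \tag{2.1}
$$

The first inequality is a union bound. The second holds because $Q\mapsto Q_t$ is given by a Markov kernel.

**Loss, Velocity and Risk.** Let $Y_t^i=\lambda_t(e_{X_1^i}-e_{X_t^i})\in\mathbb R^M$. The velocity of coordinate $i$ is $u_Q^i(x,t)=\mathbb E[Y_t^i\mid X_t=x]$, taken to be $0$ if $Q_t(x)=0$. On the window, both vectors have norm at most $\sqrt2\,\bar\lambda$. For an $\mathbb R^M$-valued function $f(x,t)$, the loss and the risk are

$$
\mathcal L_Q^i(f)=\int_{t_0}^T\mathbb E\|Y_t^i-f(X_t,t)\|^2dt,\qquad
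\mathcal R_Q^i(f)=\int_{t_0}^T\mathbb E\|(u_Q^i-f)(X_t,t)\|^2dt .
$$

Conditional expectation is an orthogonal projection, so

$$
\mathcal R_Q^i(f)=\mathcal L_Q^i(f)-\mathcal L_Q^i(u_Q^i). \tag{2.2}
$$

**Transformers.** We use the architecture of Su et al. (2025, Appendices B.1 and E.3), in which $d_0$ divides $d+1$ and $d+1$ divides $M$. We assume $d_0\ge2$ and put $L=M/d_0$.

The map $R_1$ reshapes $(x^1,\dots,x^d,t)$ into a matrix with $d_0$ rows and repeats it until there are $L$ columns. In particular, $t$ occurs only in the last row. The map $R_2$ flattens a $d_0\times L$ matrix into $\mathbb R^M$. A feed-forward layer acts on each column $z$, and a one-head attention layer acts on the whole matrix $Z$:

$$
F^{\rm FF}(z)=z+W_2\,\mathrm{ReLU}(W_1z+b_1)+b_2,\qquad
F^{\rm SA}(Z)=Z+W_OW_VZ\,\mathrm{Softmax}\big((W_KZ)^\top W_QZ\big).
$$

For $\epsilon\in(0,1)$, let $\mathcal T_\epsilon$ consist of the networks

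$$
f(x,t)=R_2\circ F_2^{\rm FF}\circ F^{\rm SA}\circ F_1^{\rm FF}\big(R_1(x,t)+E\big)
$$

that have feed-forward width at most $1/\epsilon$, satisfy $\|f\|\le\sqrt2\,\bar\lambda$ on $\mathcal S\times[0,1]$, and obey

$$
W_K=W_Q=0,\qquad \|W_OW_V\|_F\le \epsilon/\sqrt M,\qquad \|W_1\|_F,\|W_2\|_F\le1/\epsilon,\qquad \|E\|_F\le M .
$$

The class of Su et al. (2025, Theorems 4.1 and E.1) contains $\mathcal T_\epsilon$, taking its unspecified constants to be at least $1$:

- It allows spectral and $(2,\infty)$ norms up to $C_{OV}=O(\epsilon/\sqrt M)$, $C_F=O(M^2/\epsilon)$ and $C_E=O(M)$. The Frobenius norm dominates both.
- Its output bound is $C_{\mathcal T}\ge2\bar\lambda$ (proof of their Lemma F.4).
- These theorems do not restrict the biases, the Lipschitz constant or the width. The network constructed there is much wider than $1/\epsilon$.

**Training.** Let $\mu$ be the empirical distribution of $n$ independent samples from $P$. The training loss of Su et al. (2025, Eq. (2.10)) integrates over $t$, $X_0$ and $X_t$ exactly, so it equals $\mathcal L_\mu^i$. Let $\mathcal F\supseteq\mathcal T_\epsilon$ be any class of functions continuous in $t$, such as theirs. For each $i$, choose $\hat u^i\in\mathcal F$ with

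$$
\mathcal L_\mu^i(\hat u^i)\le\inf_{f\in\mathcal F}\mathcal L_\mu^i(f)+\sqrt\epsilon. \tag{2.3}
$$

Every exact minimizer qualifies.

**Sampling.** Start a continuous-time chain at time $t_0$ from a law $\nu$. In state $x$, coordinate $i$ jumps to $a\ne x^i$ at rate $\max\{\hat u^i(x,t)[a],0\}$. The truncation has no effect when the outputs are valid rates. The generated law $\widehat P$ is the law of this chain at time $T$.

## 3 Error Bound for an Arbitrary Target

The first result compares the sampler with the path of any law $Q$.

**Theorem 3.1 (Error Bound).** For all laws $Q,\nu$ and all $\hat u^1,\dots,\hat u^d$ continuous in $t$,

$$
\mathrm{TV}(Q_T,\widehat P)\le \mathrm{TV}(Q_{t_0},\nu)+\sqrt M\sum_{i=1}^d\sqrt{\mathcal R_Q^i(\hat u^i)} .
$$

*Proof.* See Appendix B.

**Remark 3.1 (Comparison with the Original Bound).** Theorem 3.1 of Su et al. has an extra exponential factor, and its proof writes both laws as products over coordinates. Our argument needs dependent coordinates, because we will take $Q=\mu$.

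**Roadmap.** Lemma 4.1 gives Theorem 4.1, which gives Theorem 5.1(a). Together with Theorem 3.1, this yields Theorem 5.2 and hence (1.1).

## 4 Approximation Error for an Arbitrary Target

The lemma and theorems of Sections 4 and 5 assume

$$
\epsilon\le\Lambda^{-1}(M+1)^{-3d-9}. \tag{4.1}
$$

Corollary 5.1 does not assume (4.1), which holds automatically whenever the bound there is below $1$.

### 4.1 Storing a Table in a Transformer

**Lemma 4.1 (Exact Representation).** Let $N=\lceil\epsilon^{-1/2}\rceil$. Suppose $f:\mathcal S\times[0,1]\to\mathbb R^M$ satisfies $\|f\|\le\sqrt2\,\bar\lambda$ and is affine in $t$ on each interval $[\frac mN,\frac{m+1}N]$. Then $f\in\mathcal T_\epsilon$.

*Proof.* See Appendix C.

### 4.2 Velocity Approximation

The loss at time $t$ is Lipschitz in $t$, so its minimizer stays nearly optimal at nearby times. It therefore suffices to store the velocity at the grid times.

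**Theorem 4.1 (Approximation).** For every law $Q$ and every $i\in[d]$, some $f\in\mathcal T_\epsilon$ satisfies

$$
\mathbb E\|(u_Q^i-f)(X_t,t)\|^2\le32\,d\Lambda^3\sqrt\epsilon\qquad\text{for all }t\in[t_0,T].
$$

*Proof.* See Appendix D.

## 5 Velocity and Distribution Estimation

### 5.1 Velocity Estimation

**Theorem 5.1 (Velocity Estimation).** Let $\hat u^i$ satisfy (2.3).

(a) For every training sample, $\mathcal R_\mu^i(\hat u^i)\le33\,d\Lambda^3\sqrt\epsilon$.

(b) If $\|f\|\le C_{\mathcal T}$ for all $f\in\mathcal F$, then $\mathbb E\,\mathcal R_P^i(\hat u^i)\le33\,d\Lambda^3\sqrt\epsilon+(C_{\mathcal T}+\sqrt2\Lambda)^2\sqrt{M^d/n}$.

*Proof.* See Appendix E.1.

Part (b) is the counterpart of Theorem 5.1 of Su et al. Only part (a) is used below.

### 5.2 Distribution Estimation

**Theorem 5.2 (Distribution Estimation).** Let each $\hat u^i$ satisfy (2.3), and put $\alpha=6\sqrt M\,(d\Lambda)^{3/2}\epsilon^{1/4}$.

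(a) If $\nu=P_{t_0}$, then $\mathbb E\,\mathrm{TV}(P_T,\widehat P)\le\sqrt{M^d/n}+\alpha$.

(b) If $\nu=p_0$, then $\mathbb E\,\mathrm{TV}(P,\widehat P)\le\frac12\sqrt{M^d/n}+\alpha+d(\kappa_{t_0}+1-\kappa_T)$.

*Proof.* See Appendix E.2.

**Remark 5.1 (Time Clipping).** Su et al. identify the window with $[0,1]$ when they pass from risk to total variation. Wan et al. (2025) also note that the early stopping error is left out there.

This identification needs an interpretation. Let $p_0$ and $P$ be point masses with different first tokens, and suppose the rates are bounded by a constant $C$. Under either initialization, the first coordinate keeps its source value with probability at least $(1-\kappa_{t_0})e^{-MC}$, for every $n$. So with a fixed window and bounded rates, $\widehat P$ need not converge to $P$.

Thus (1.1) must either refer to the endpoints of the window, or let the window grow with $n$. We prove both versions.

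**Corollary 5.1 (Main Theorem of Su et al.).** Let $d_0>25$ and $n\ge2$, and put

$$
K=8Md_0+6M+16d_0+18,\qquad \delta=\Big(\frac{\log n}{n}\Big)^{1/K}.
$$

Train as in (2.3) with any $\epsilon\le\delta^{(M+2)/2}$. This includes the original choice $\epsilon=M^{-3/4}\delta^{(M+2)/2}$.

(a) For any window and $\nu=P_{t_0}$, we have $\mathbb E\,\mathrm{TV}(P_T,\widehat P)\le\Lambda M^{13}\delta$.

(b) For the window with $\kappa_{t_0}=1-\kappa_T=\delta/3$ and $\nu=p_0$, we have $\mathbb E\,\mathrm{TV}(P,\widehat P)\le c_\kappa M^{13}\delta$, where $c_\kappa=3(\|\dot\kappa\|_\infty^2+\|\ddot\kappa\|_\infty)^{1/2}$.

Moreover, $M^{13}\delta\le M^{7d_0}(\log n/n)^{1/(9Md_0)}$.

*Proof.* See Appendix E.3.

This gives (1.1), and also the sharper exponent $1/K$ of their Theorem G.1.

## 6 Discussion and Conclusion

Each stage of the original proof is replaced by a direct argument.

| Stage | Su et al. (2025) | This paper |
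|---|---|---|
| Sampling | Variation of constants, Grönwall's inequality | One derivative |
| Regularity | Hölder assumption, smooth extension | The loss is Lipschitz in time |
| Approximation | Contextual mappings, $L^2$ universality, Lipschitz bounds for attention | Linear interpolation on a line, used twice |
| Estimation | Covering numbers, symmetrization, Bernstein's inequality | The variance of a binomial |

With a wide enough window and then a small enough $\epsilon$, Theorem 5.2(b) gives $O(\sqrt{M^d/n})$. This is the minimax order for $n\ge M^d$ (Han et al., 2015).

The proof also shows the limits of the guarantee. It holds because the trained model reproduces the empirical distribution, so it does not explain generalization to unseen sequences. As in the original theorem, the network is exponentially wide and the chain is simulated exactly.

**Related Work: Statistical Rates for Discrete Generative Models.** We know of no other proof of (1.1) for this estimator. The closest results change both the loss and the network.

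Wan et al. (2025) treat ReLU networks through a Girsanov theorem, Hölder approximation and covering numbers. Li et al. (2026) obtain a nearly parametric rate for full-support targets, using softmax-ReLU networks fitted at each time and a covering-number oracle inequality. They liken their approximant to a lookup table and leave Transformers open. Yoon and Chakraborty (2026) obtain minimax rates for uniform discrete diffusion from ReLU score approximation and a separate sampler guarantee. The last two papers also cover time discretization, which we do not.

# Appendix

## A Related Work

**The Empirical Distribution as the Target.** Kunkel and Trabs (2025) analyze continuous flow matching by comparison with a smoothed empirical distribution. For discrete diffusion, Yoon and Chakraborty (2026) and Blunda et al. (2026) view the training loss as the loss of the empirical law. Appendix E follows this idea.

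**Perturbation of Markov Chains.** Equation (B.1) below is the marginalization identity of Campbell et al. (2024) and Gat et al. (2024). The rest of Appendix B is the classical dual form of the variation of constants formula used by Su et al. Kan et al. (2026) apply such adjoint equations to discrete diffusion.

**Transformer Constructions.** Encoding a token by the digits of one number appears in Yun et al. (2020). Summing token codes with uniform attention between two feed-forward networks appears in Alberti et al. (2023) and Kajitsuka and Sato (2024). Rescaling ReLU units to balance their norms is standard (Neyshabur et al., 2015). Lemma 4.1 combines these devices and places time in the last digit. This makes the representation exact for all $t$, within the prescribed weight bounds.

## B Proof of Theorem 3.1

Let $x^{i\leftarrow a}$ be $x$ with coordinate $i$ replaced by $a$. For $\varphi:\mathcal S\to\mathbb R$, define $D^i\varphi(x)\in\mathbb R^M$ by $D^i\varphi(x)[a]=\varphi(x^{i\leftarrow a})-\varphi(x)$.

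**Step 1: The Target Path.** Given $(X_0,X_1)$, the coordinates of $X_t$ are independent with laws $\rho_t^i=\kappa_te_{X_1^i}+(1-\kappa_t)e_{X_0^i}$. These satisfy $\dot\rho_t^i=\lambda_t(e_{X_1^i}-\rho_t^i)$. The product rule, followed by conditioning on $X_t$, gives

$$
\frac{d}{dt}\mathbb E\,\varphi(X_t)=\sum_i\mathbb E\langle Y_t^i,D^i\varphi(X_t)\rangle=\sum_i\mathbb E\langle u_Q^i(X_t,t),D^i\varphi(X_t)\rangle. \tag{B.1}
$$

**Step 2: The Sampler.** Fix $G\subseteq\mathcal S$. Let $h_t(x)\in[0,1]$ be the probability that the sampler ends in $G$ when started from $x$ at time $t$. The backward equation states that $\partial_th_t=-\sum_i\langle\hat u^i_+,D^ih_t\rangle$, where $\hat u_+^i$ is the entrywise positive part. With (B.1),

$$
\frac d{dt}\mathbb E\,h_t(X_t)=\sum_i\mathbb E\big\langle (u_Q^i-\hat u_+^i)(X_t,t),\,D^ih_t(X_t)\big\rangle .
$$

The entries of $D^ih_t(x)$ lie in $[-1,1]$, and the entry $a=x^i$ is zero. For $a\ne x^i$ we have $u_Q^i[a]\ge0$, so $|u_Q^i[a]-\hat u_+^i[a]|\le|u_Q^i[a]-\hat u^i[a]|$. Hence

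$$
\Big|\frac d{dt}\mathbb E\,h_t(X_t)\Big|\le\sqrt M\sum_i\mathbb E\|(u_Q^i-\hat u^i)(X_t,t)\| .
$$

Integrate over $[t_0,T]$ and apply Cauchy–Schwarz. Since $h_T$ is the indicator of $G$,

$$
|Q_T(G)-\mathbb E\,h_{t_0}(X_{t_0})|\le\sqrt M\sum_i\sqrt{\mathcal R_Q^i(\hat u^i)}.
$$

Finally, $\widehat P(G)=\sum_x\nu(x)h_{t_0}(x)$ differs from $\mathbb E\,h_{t_0}(X_{t_0})$ by at most $\mathrm{TV}(Q_{t_0},\nu)$. Take the maximum over $G$. ∎

## C Proof of Lemma 4.1

### C.1 Auxiliary Lemma

A feed-forward layer can read a table at the *address* $w^\top z$.

**Lemma C.1 (Lookup Layer).** Let $J\ge d_0$ be an integer, let $A\ge1$, and let $w\in\mathbb R^{d_0}$ have $\|w\|\ge1$. Take vectors $g(0),\dots,g(J-1)\in\mathbb R^{d_0}$ of norm at most $A$. Extend $g$ to $\mathbb R$ by linear interpolation, constant beyond the two ends. Then $z\mapsto g(w^\top z)$ is a feed-forward layer of width at most $3J$ with

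$$
\|W_1\|_F^2=\|W_2\|_F^2\le6JA\|w\|.
$$

*Proof.* The slope of $g$ changes at $m$ by $\gamma_m=g(m+1)-2g(m)+g(m-1)$. Therefore

$$
g(w^\top z)=z+\mathrm{ReLU}(-z)-\mathrm{ReLU}(z)+g(0)+\sum_{m=0}^{J-1}\gamma_m\,\mathrm{ReLU}(w^\top z-m).
$$

This uses $2d_0+J$ units. Discard those with $\gamma_m=0$. By homogeneity of ReLU, rescale each remaining unit of the sum so that its incoming and outgoing weights both have squared norm $\|\gamma_m\|\|w\|\le4A\|w\|$. The total for either matrix is at most $2d_0+4JA\|w\|\le 6JA\|w\|$. ∎

### C.2 Main Proof of Lemma 4.1

Put $q=M+1$ and $\eta=\epsilon/\sqrt M$, and write $(a_1,\dots,a_k)_q=\sum_la_lq^{k-l}$. The network writes the number $(j,x^1,\dots,x^d,t)_q$ into column $j$ and then looks up the answer. Table entries not specified below are zero.

Let $y_j$ be column $j$ of $R_1(x,t)$. Choose one occurrence of each of $x^1,\dots,x^d,t$ in this matrix. Grouping terms by column gives linear forms $\phi_j$ with

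$$
(x^1,\dots,x^d,t)_q=\sum_{j=1}^L\phi_j(y_j),\qquad 0\le\phi_j(y_j)<q^{d+1}.
$$

**Step 1: Encode Each Column.** Let column $j$ of $E$ be $(j/q)e_1$. Use Lemma C.1 with $J=q^{d_0+1}$ and $w=(q^{d_0},q^{d_0-2},q^{d_0-3},\dots,1)$. The address of column $j$ is

$$
w^\top\big(y_j+\tfrac jq e_1\big)=\big(y_j[1],\,j,\,y_j[2],\dots,y_j[d_0]\big)_q .
$$

For $t\in\{0,1\}$, all digits lie in $\{0,\dots,M\}$. The address is then an integer below $J$ that determines $(j,y_j)$. Store there

$$
v_j=\frac L\eta\,\phi_j(y_j)\,e_1+jq^{d+1}e_2 .
$$

Time can occur only as the last digit. So as $t$ runs from $0$ to $1$, either $y_j$ is constant or its address moves linearly between two consecutive integers. Since $v_j$ is affine in $t$, the layer outputs $v_j$ for every $t\in[0,1]$.

**Step 2: Sum with Attention.** Take $W_K=W_Q=0$, $W_V=e_1^\top$ and $W_O=\eta e_2$. Every softmax weight is $1/L$, so the layer adds $\sum_l\phi_l(y_l)$ to the second entry of each column. In column $j$, this entry becomes $(j,x^1,\dots,x^d,t)_q$.

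**Step 3: Look Up the Output.** Use Lemma C.1 with $J=Nq^{d+2}$ and $w=Ne_2$. The address of column $j$ is now

$$
N\,(j,x^1,\dots,x^d,0)_q+Nt .
$$

The first term is a multiple of $Nq$ that determines $(j,x)$. So at the times $t=m/N$, $0\le m\le N$, distinct triples $(j,x,m)$ have distinct integer addresses below $J$. Store there column $j$ of $R_2^{-1}f(x,m/N)$. The network agrees with $f$ at the grid times, and both are affine in between. Hence the network equals $f$.

**Step 4: Check the Sizes.** We have $\|E\|_F\le\sqrt L$ and $\|W_OW_V\|_F=\eta$. In Step 1 we may take $A=q^{d+3}/\epsilon$, and $\|w\|\le2q^{d_0}$. In Step 3 we may take $A=\sqrt2\Lambda$, and $\|w\|=N\le2\epsilon^{-1/2}$. Since $d_0\le d+1$, the squared weight norms of the two layers are at most

$$
12\,q^{3d+6}/\epsilon\qquad\text{and}\qquad34\,\Lambda q^{d+2}/\epsilon .
$$

As $q\ge3$, both are at most $\Lambda q^{3d+9}/\epsilon$, which is at most $\epsilon^{-2}$ by (4.1). Both widths are at most $3Nq^{d+2}\le6q^{d+2}\epsilon^{-1/2}\le1/\epsilon$, again by (4.1). ∎

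## D Proof of Theorem 4.1

Write $u_t=u_Q^i(\cdot,t)$. For $v:\mathcal S\to\mathbb R^M$ with $\|v\|\le\sqrt2\Lambda$, put $\ell_t(v)=\mathbb E\|Y_t^i-v(X_t)\|^2$. Let $s,t\in[t_0,T]$.

**Step 1: The Loss Is Lipschitz in Time.** The squared norm inside $\ell_t(v)$ lies in $[0,8\Lambda^2]$. Since $\dot\kappa\le\lambda\le\Lambda$, (2.1) gives $\Pr(X_s\ne X_t)\le d\Lambda|t-s|$. When $X_s=X_t$, we have $\|Y_t^i-Y_s^i\|\le\sqrt2\Lambda^2|t-s|$, so the two squared norms differ by at most $8\Lambda^3|t-s|$. Together,

$$
|\ell_t(v)-\ell_s(v)|\le8(d+1)\Lambda^3|t-s|\le16\,d\Lambda^3|t-s| .
$$

By orthogonality, and because $\ell_s(u_s)\le\ell_s(u_t)$,

$$
\begin{aligned}
\mathbb E\|u_s(X_t)-u_t(X_t)\|^2&=\ell_t(u_s)-\ell_t(u_t)\\
&\le[\ell_t(u_s)-\ell_s(u_s)]+[\ell_s(u_t)-\ell_t(u_t)]\le32\,d\Lambda^3|t-s|.
\end{aligned} \tag{D.1}
$$

**Step 2: Interpolate.** Let $s_m$ be the point of $[t_0,T]$ nearest to $m/N$. Set $f(\cdot,m/N)=u_{s_m}$ and interpolate linearly in time. Lemma 4.1 gives $f\in\mathcal T_\epsilon$. For $t\in[t_0,T]$, the function $f(\cdot,t)$ is a convex combination of two functions $u_s$ with $|s-t|\le1/N\le\sqrt\epsilon$. The claim follows from (D.1) and convexity of the squared norm. ∎

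## E Proofs of Theorems 5.1 and 5.2 and Corollary 5.1

Each $n\mu(x)$ is binomial with mean $nP(x)$ and variance at most $nP(x)$. Two uses of Cauchy–Schwarz give

$$
\mathbb E\,\mathrm{TV}(P,\mu)\le\frac12\sum_x\sqrt{P(x)/n}\le\frac12\sqrt{M^d/n}. \tag{E.1}
$$

### E.1 Proof of Theorem 5.1

(a) Fix the sample, and let $f$ be given by Theorem 4.1 for $Q=\mu$. By (2.2) and (2.3),

$$
\mathcal R_\mu^i(\hat u^i)\le\mathcal R_\mu^i(f)+\sqrt\epsilon\le33\,d\Lambda^3\sqrt\epsilon .
$$

(b) Put $B=(C_{\mathcal T}+\sqrt2\Lambda)^2$. For $f\in\mathcal F$, the loss $\mathcal L_Q^i(f)$ is the $Q$-average of a fixed function of $X_1$ with values in $[0,B]$. So $|\mathcal L_P^i(f)-\mathcal L_\mu^i(f)|\le B\,\mathrm{TV}(P,\mu)$ on all of $\mathcal F$. Now take $f$ from Theorem 4.1 for $Q=P$. Then (2.2) and (2.3) give

$$
\mathcal R_P^i(\hat u^i)\le\mathcal R_P^i(f)+\sqrt\epsilon+2B\,\mathrm{TV}(P,\mu).
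$$

Take expectations and use (E.1). ∎

### E.2 Proof of Theorem 5.2

Apply Theorem 3.1 with $Q=\mu$ and insert Theorem 5.1(a). For every sample,

$$
\mathrm{TV}(\mu_T,\widehat P)\le\mathrm{TV}(\mu_{t_0},\nu)+\alpha .
$$

If $\nu=P_{t_0}$, the second inequality of (2.1), used at $t_0$ and at $T$, gives

$$
\mathrm{TV}(P_T,\widehat P)\le2\,\mathrm{TV}(P,\mu)+\alpha .
$$

If $\nu=p_0$, the first inequality of (2.1) gives $\mathrm{TV}(\mu_{t_0},p_0)\le d\kappa_{t_0}$ and $\mathrm{TV}(\mu,\mu_T)\le d(1-\kappa_T)$. Hence

$$
\mathrm{TV}(P,\widehat P)\le\mathrm{TV}(P,\mu)+\alpha+d(\kappa_{t_0}+1-\kappa_T).
$$

In both cases, take expectations and use (E.1). ∎

### E.3 Proof of Corollary 5.1

Note that $M\ge d+1\ge d_0\ge26$ and $\delta<1$. Let $c=\Lambda$ in case (a) and $c=c_\kappa$ in case (b). In both cases $c\ge1$ and $\Lambda\le c/\delta$. In case (b), this follows from $\|\dot\kappa\|_\infty\ge1$, from $1-\kappa_t\ge\delta/3$ on the window, and from $\dot\lambda=\ddot\kappa/(1-\kappa)+\lambda^2$.

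Total variation is at most $1$, so we may assume $c\delta<M^{-13}$. Then (4.1) holds, because

$$
\epsilon\Lambda\le c\,\delta^{M/2}\le(c\delta)^{M/2}\le M^{-6M}\le(M+1)^{-4M}\le(M+1)^{-3d-9}.
$$

It remains to bound the three terms in Theorem 5.2.

- Since $1/n\le2\delta^K\le2\delta^{M+2}$ and $M^d\delta^M\le1$, we have $\sqrt{M^d/n}\le2\delta$.
- Since $\epsilon\le\delta^{14}$, we have $\alpha\le6M^2(c/\delta)^{3/2}\delta^{7/2}\le6M^2(c\delta)^2\le 6M^2c\delta$.
- In case (b), the clipping term is at most $M\delta$.

Their sum is at most $(6M^2+M+2)\,c\delta\le cM^{13}\delta$, which proves (a) and (b).

Finally, $6M+16d_0+18\le23M\le Md_0$, so $K\le9Md_0$. Together with $13\le7d_0$, this gives the last assertion. ∎
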